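# A Short Convergence Proof for the Adaptive Learning Algorithm for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The adaptive learning algorithm (ALA) of Chen and Chang divides each neuron's learning rate by the corresponding eigenvalue. Their main result is that each weight vector tends in mean square to its principal component vector, at a rate essentially common to all neurons. This paper gives a short, self-contained proof in the setting of their analysis. It applies to every nonzero initial vector, does not require square-summable learning rates, and tolerates eigenvalue estimates that are wrong by a bounded factor. Two conditions on the learning rates are missing from the original statement, and examples show that neither can be dropped. The proof uses only one-step expectations and ends in one scalar recursion, which gives both the limit and the rate.**

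## I. Introduction

Principal component analysis (PCA) describes data by the leading eigenvectors of their covariance matrix. A linear neuron trained by Oja's rule [2] can learn the first eigenvector from a stream of samples, and Sanger's generalized Hebbian algorithm [3] obtains the later ones by deflation. A suitable learning rate for either rule depends on the unknown eigenvalues. Chen and Chang [1] therefore proposed the ALA, which scales each learning rate by an eigenvalue estimate and resets any weight vector that grows too long.

The argument in [1] examines the conditional mean of one step, in length and in angle, and then its variance. These estimates do not by themselves imply convergence (see Section IV). Complete proofs are known for related one-unit rules. The classical ones rely on stochastic approximation theory and square-summable learning rates [4], [5]. Balsubramani, Dasgupta, and Freund [6] treat the normalized rule using large deviations, epochs, and nested sample spaces. The closest result is that of Chou and Wang [7], who treat the unnormalized rule using two linearizations and stopped martingales. Both [6] and [7] assume bounded inputs and, for global convergence, a random start. They also give explicit finite-sample bounds, which are not sought here.

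The proof below needs no limiting differential equation, stopping time, martingale inequality, or division into phases. It uses the test functions
$$\frac{\sin^2\theta}{\sin^2\theta+\kappa\cos^2\theta},\qquad \kappa\ge1,$$
where $\theta$ is the angle to the target. One learning step essentially changes only $\kappa$. A single inequality therefore covers both the escape from a wrong eigenvector and the approach to the right one.

Several ingredients have precedents. The logistic drift of $\cos^2\theta$ appears in [6], as does a test function (there an exponential) whose parameter is shifted at each step. The use of noise to leave an unstable point is familiar from Pemantle [8]. A linear change of coordinates simplifying Oja's equations was used by Wyatt and Elfadel [9].

Section II states the theorem and Section III proves it. Section IV gives consequences, and Section V concludes.

## II. Mathematical Background and Previous Work

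Let the inputs $\mathbf x(t)$, $t\ge0$, be independent with mean zero and covariance $\Sigma$. Let $\Sigma$ have eigenvalues $\lambda_1>\dots>\lambda_n>0$ and unit eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. As in the variance analysis of [1], the inputs are normally distributed. Put $P=I-\sum_{j<i}\mathbf w_j\mathbf w_j^T$. Neuron $i$ repeats two steps.

*Step 1:* With $V=\mathbf w_i(t)^T\mathbf x(t)$ and $\eta_i(t)=\beta_i(t)/\hat\lambda_i(t)$, form
$$\tilde{\mathbf w}=\mathbf w_i(t)+\eta_i(t)V\,[P\mathbf x(t)-V\mathbf w_i(t)].$$

*Step 2:* If $\|\tilde{\mathbf w}\|^2>1/\beta_i(t+1)+1/2$, reset to $\mathbf w_i(t+1)=\tilde{\mathbf w}/(\sqrt2\|\tilde{\mathbf w}\|)$. Otherwise put $\mathbf w_i(t+1)=\tilde{\mathbf w}$.

The analysis in [1, Sec. III] considers one neuron at a time under two conventions: the earlier neurons are at their limits, and $\hat\lambda_i=\lambda_i$. The theorem keeps the first convention and relaxes the second.

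**Theorem:** *Let $\mathbf w_j=\pm\mathbf v_j$ for $j<i$. Let $\hat\lambda_i(t)$ be determined by the inputs before time $t$ and lie in $[\lambda_i/L,L\lambda_i]$ for some constant $L\ge1$. Suppose that the positive numbers $\beta_i(t)$ satisfy*
$$\beta_i(t)\to0,\qquad \sum_t\beta_i(t)=\infty,\qquad \beta_i(t+1)/\beta_i(t)\to1. \tag{1}$$
*Then, for every $\mathbf w_i(0)\ne0$,*
$$\mathcal E_i(t):=E\min_\pm\|\mathbf w_i(t)\mp\mathbf v_i\|^2\to0 .$$
*If also $1/\beta_i(t+1)-1/\beta_i(t)\to0$, then $\mathcal E_i(t)=O(\beta_i(t))$. Thus neurons that share such a schedule $\beta(t)$ share the rate $O(\beta(t))$, whatever their eigenvalues.*

In [1], $\beta_i(t)$ is only required to stay below $2(\sqrt2-1)$ and decrease to zero. Neither this bound nor monotonicity is needed here. The last two conditions in (1), however, are corrections to the original statement.

*Proposition 1:* If either of the last two conditions in (1) is omitted, mean-square convergence can fail. This is so even when $L=1$ and $\beta_i(t)$ decreases to zero from below $2(\sqrt2-1)$.

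*Proof:* See the Appendix. The theorem does not depend on this proposition. □

## III. Convergence of the ALA

Write $\beta=\beta_i(t)$. A superscript $+$ denotes the value at time $t+1$, and $E_t$ denotes expectation given the inputs before time $t$. The positive constants $c,C$ may change from line to line. They do not depend on $t$, the current state, or the parameter $\kappa$ below. Unless stated otherwise, estimates are asserted for all $t$ beyond a deterministic threshold.

First change coordinates:
$$\mathbf z=\Sigma^{-1/2}\mathbf x,\quad \mathbf y=\lambda_i^{-1/2}\Sigma^{1/2}\mathbf w_i,\quad B=\lambda_i^{-1}\Sigma^{1/2}P\Sigma^{1/2},\quad b=\eta_i\lambda_i. \tag{2}$$
Then $\mathbf z$ is standard normal and $\beta/L\le b\le L\beta$. The matrix $B$ is symmetric, has norm one, and has $1$ as a simple eigenvalue, with unit eigenvector $\mathbf v=\mathbf v_i$. No other property of $B$ will be used. Put
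$$r=\|\mathbf y\|^2,\quad \mathbf u=\mathbf y/\sqrt r,\quad g=\mathbf u^T\mathbf z,\quad \rho=\mathbf u^TB\mathbf u,\quad a=\mathbf v^T\mathbf u,\quad A=a^2 .$$
Step 1 becomes
$$\tilde{\mathbf y}=\sqrt r\,(\mathbf u+b\boldsymbol\xi),\qquad \boldsymbol\xi=gB\mathbf z-rg^2\mathbf u, \tag{3}$$
and
$$\|\boldsymbol\xi\|\le(1+r)\|\mathbf z\|^2,\qquad E_t\,\mathbf u^T\boldsymbol\xi=\rho-r,\qquad c(1-A)\le1-\rho\le2(1-A). \tag{4}$$

A reset preserves direction, decreases length, and leaves $r^+\in[c,C]$. It occurs if $\|\tilde{\mathbf y}\|^2\ge C/\beta$ and does not occur if $\|\tilde{\mathbf y}\|^2\le c/\beta$. Consequently,
$$r\le C/\beta,\qquad r^+\le\|\tilde{\mathbf y}\|^2\le Cr(1+\|\mathbf z\|^4). \tag{5}$$

The goal is to show that $r$ and $A$ tend to one. The reset takes care of long vectors.

*Proposition 2:* $E\,r^8$ is bounded in $t$.

*Proof:* Let $H=\min(r,\delta/\beta)^8$ for a small constant $\delta>0$. If $r\le\delta/\beta$, expanding (3) and using (4) gives
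$$E_tH^+\le r^8[1+16b(1-r)+Cb^2(1+r)^2]\le r^8[1+b(17-15r)]\le(1-b)H+Cb .$$
Here $\delta$ is chosen so that $Cb(1+r)\le1$.

If $r>\delta/\beta$, then $\|\mathbf u+b\boldsymbol\xi\|\ge\delta R^2/L-2$ on the event $\{|g|\ge R,\ \|\mathbf z\|\le R+1\}$. For a large constant $R$, this event forces a reset. Its probability $p>0$ is independent of $\mathbf u$ and $t$, so (1) gives
$$E_tH^+\le(1-p)(\delta/\beta^+)^8+C\le(1-p/2)H .$$

In both cases $E_tH^+\le(1-c\beta)H+C\beta$, so $EH$ is bounded. By (5), $r^8\le CH$. □

Short vectors are handled by a weight. For a constant $0<\varepsilon\le1/16$, to be chosen in Proposition 5, let
$$\varphi=(1+1/r)^\varepsilon,\qquad Z=\varphi^+/\varphi .$$
Given the direction of $\mathbf z$, the quantity $b\,\mathbf u^T\boldsymbol\xi$ is a fixed multiple of $\|\mathbf z\|^2$, and $\log\|\mathbf z\|^2$ has a bounded density. Hence, for $s\le1/2$, the event $|1+b\,\mathbf u^T\boldsymbol\xi|\le s$ has conditional probability at most $Cs$. In particular, $\mathbf y$ almost surely never vanishes. Since $Z\le C+|1+b\,\mathbf u^T\boldsymbol\xi|^{-2\varepsilon}$, it also follows that
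$$E_tZ^4\le C\quad\text{and}\quad E\varphi<\infty\qquad\text{for every }t\ge0. \tag{6}$$

Call the state *moderate* if $r\le\beta^{-1/2}$. By Proposition 2, the other states have probability $O(\beta^4)$. At those states $\varphi\le2$, so (5) and (6) give
$$E\{\varphi^+[\beta^{-2}+(r^+-1)^2];\ r>\beta^{-1/2}\}\le C\beta^2. \tag{7}$$
It therefore suffices to expand one step from a moderate state.

*Proposition 3:* At a moderate state, with $\Delta=A^+-A$,
$$E_tZ=1+2\varepsilon b\,\frac{r-\rho}{1+r}+O(\beta^2(1+r)),\qquad E_t(Z-1)^2\le C\beta^2, \tag{8}$$
$$E_tZ\Delta\ge c_0\beta A(1-A)+2c_0\beta^2-C_0\beta^2A, \tag{9}$$
$$E_tZ\Delta^2\le C_0\beta^2[A(1-A)+\beta^2]. \tag{10}$$
The constants $c_0\in(0,1]$ and $C_0$ are independent of $\varepsilon$.

*Proof:* Let $G=\{\|\mathbf z\|^2\le\beta^{-1/4}\}$. Its complement has probability $O(\beta^k)$ for every $k$. By (6) and Hölder's inequality, the complement contributes negligibly to all the expectations in question.

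On $G$ we have $b\|\boldsymbol\xi\|\le C\beta^{1/4}$, and there is no reset. Hence
$$Z=\Big(1+\frac{r/r^+-1}{1+r}\Big)^{\varepsilon}=1-\frac{2\varepsilon b\,\mathbf u^T\boldsymbol\xi}{1+r}+O(\beta^2(1+r)\|\mathbf z\|^4),$$
which gives (8).

Let $\mathbf d=bgB\mathbf z/(1-brg^2)$ on $G$, and $\mathbf d=0$ elsewhere. Then $\|\mathbf d\|\le2b\|\mathbf z\|^2$. On $G$ the vector $\mathbf y^+$ is parallel to $\mathbf u+\mathbf d$, so
$$\Delta=\frac{(a+\mathbf v^T\mathbf d)^2}{\|\mathbf u+\mathbf d\|^2}-a^2=2a(\mathbf v-a\mathbf u)^T\mathbf d+(\mathbf v^T\mathbf d)^2+O(|a|\|\mathbf d\|^2+\|\mathbf d\|^3).$$
Since $\|\mathbf v-a\mathbf u\|^2=1-A$, this yields $(E_t\Delta^4)^{1/2}\le C\beta^2[A(1-A)+\beta^2]$. The Cauchy–Schwarz inequality gives (10).

The reflection $\mathbf z\mapsto2g\mathbf u-\mathbf z$ preserves $g$, $G$, and the law of $\mathbf z$. Averaging over it gives
$$E_t\mathbf d=b'B\mathbf u,\qquad b'=E_t\{bg^2/(1-brg^2);\,G\}\ge b/2 .$$
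Also $E_t(\mathbf v^T\mathbf d)^2\ge b^2/2$, because $E_t\,g^2(\mathbf v^T\mathbf z)^2=1+2A\ge1$. Finally, $|E_t(Z-1)\Delta|\le C\beta^2(|a|+\beta)$ by (8). Thus
$$E_tZ\Delta\ge bA(1-\rho)+b^2/2-C\beta^2(|a|+\beta).$$
Now (4) and the inequality $C|a|\le1/(4L^2)+C^2L^2A$ give (9). □

The next proposition shows that the length converges if the direction does.

*Proposition 4:* The quantity $N(t)=E\,\varphi(r-1)^2$ satisfies
$$N^+\le(1-2\varepsilon\beta/L)N+C\beta\,E\varphi(1-A)+C\beta^2(1+N).$$

*Proof:* At a moderate state, $r^+-r=2br\,\mathbf u^T\boldsymbol\xi+b^2r\|\boldsymbol\xi\|^2$ on $G$. The complement of $G$ is negligible by (5) and (6). Put $e=1-\rho\in[0,2]$. Expanding the square and using (4) and (8) gives
$$E_tZ(r^+-1)^2=(r-1)^2+bQ+O(\beta^2(1+r)^4),$$
$$Q=-4r(r-1)^2+4r(1-r)e+2\varepsilon(r-1)^2\,\frac{r-1+e}{1+r}.$$
The inequalities
$$4r(1-r)\le1,\qquad \frac{r-1}{1+r}\le2r-1,\qquad \frac{(r-1)^2}{1+r}\le1+r(r-1)^2$$
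show that $Q\le-2\varepsilon(r-1)^2+2e$, and $e\le2(1-A)$ by (4).

Multiply by $\varphi$, take expectations, and use (7) for the other states. The remainder is controlled by Proposition 2 and the bound $\varphi(1+r)^4\le C\varphi(r-1)^2+C(1+r)^4$. □

For the direction, define
$$f_\kappa(A)=\frac{1-A}{1-A+\kappa A},\qquad M(t)=\sup_{1\le\kappa\le1/(3K\beta^2)}\kappa^q\,E\,\varphi f_\kappa(A),$$
where $K=(2C_0+1)/c_0$ and $q=c_0/(3K)\le1/3$. Taking $\kappa=1$ shows that $E\varphi(1-A)\le M$.

*Proposition 5:* With $\varepsilon=qc_0/(24L)$,
$$M^+\le(1-c\beta)M+C\beta^2(1+N).$$

*Proof:* Let $\kappa$ lie in the range defining $M^+$. By (1), $K\kappa\beta^2\le1/2$. Put
$$h=c_0\beta-K\kappa\beta^2\in[-\tfrac12,\tfrac12],\qquad\kappa'=\kappa(1+h).$$
Then $\kappa'$ lies in the range defining $M$. Indeed, $\kappa'\ge1$ because $h\ge0$ when $\kappa\le2$. Maximizing the quadratic in $\kappa$ gives $\kappa'\le(1+c_0\beta)^2/(4K\beta^2)\le1/(3K\beta^2)$.

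Write $f=f_\kappa(A)$ and $D=1-A+\kappa A\ge1$, and let $D^+$ be the same expression in $A^+$. Then
$$f_\kappa(A^+)-f=-\frac{\kappa\Delta}{D^2}+\frac{\kappa(\kappa-1)\Delta^2}{D^2D^+}\le\frac{\kappa}{D^2}(-\Delta+\kappa\Delta^2).$$
At a moderate state, (9), (10), and $A\le\kappa A(1-A)+A^2$ give
$$E_tZ(-\Delta+\kappa\Delta^2)\le(2C_0\kappa\beta^2-c_0\beta)A(1-A)-c_0\beta^2+C_0\beta^2A^2 .$$
Moreover, $E_tZ\le1+3\varepsilon L\beta$ by (8), and
$$\frac{\kappa A(1-A)}{D^2}=f(1-f),\qquad\frac1{D^2}\ge f-f(1-f),\qquad\frac{\kappa A^2}{D^2}\le\frac1\kappa .$$
Combining these relations,
$$E_tZf_\kappa(A^+)\le f-hf(1-f)+(3\varepsilon L\beta-c_0\kappa\beta^2)f+C_0\beta^2/\kappa .$$
Now $f_{\kappa'}(A)=f/[1+h(1-f)]$. This is at least $f-hf(1-f)$ and lies between $f/2$ and $2f$. Therefore
$$E_tZf_\kappa(A^+)\le\exp(6\varepsilon L\beta-c_0\kappa\beta^2/2)\,f_{\kappa'}(A)+C_0\beta^2/\kappa. \tag{11}$$
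Since $\log(1+h)\ge h-|h|/2\ge(c_0\beta-3K\kappa\beta^2)/2$,
$$\kappa^q\le(\kappa')^q\exp(-qc_0\beta/2+c_0\kappa\beta^2/2).$$
When (11) is multiplied by $\kappa^q$, the terms in $\kappa\beta^2$ cancel, leaving
$$\kappa^qE_tZf_\kappa(A^+)\le\exp(-qc_0\beta/4)\,(\kappa')^qf_{\kappa'}(A)+C_0\beta^2 .$$

Multiply by $\varphi$ and take expectations, noting that $E\varphi\le C(1+N)$. The other states are covered by (7), because $\kappa^qf_\kappa\le\beta^{-2}$. Taking the supremum over $\kappa$ completes the proof. □

*Proof of the Theorem:* Let $S=N+C_1M$, which is finite by (5) and (6). For a large constant $C_1$, Propositions 4 and 5 give $S^+\le(1-c\beta)S+C\beta^2(1+S)$. Since $\beta\to0$, decreasing $c$ gives
$$S^+\le(1-c\beta)S+C\beta^2. \tag{12}$$
For each $s>0$, it follows that eventually $S^+-s\le(1-c\beta)(S-s)$. As $\sum\beta=\infty$, we obtain $\limsup S\le s$. Hence $S\to0$.

If $1/\beta^+-1/\beta\to0$, then $\beta/\beta^+=1+o(\beta)$, and (12) gives
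$$S^+/\beta^+\le(1-c\beta/2)\,S/\beta+2C\beta .$$
Hence $S/\beta$ is bounded.

Finally, $\min_\pm\|\mathbf y\mp\mathbf v\|^2\le2(r-1)^2+4(1-A)$ and $\varphi\ge1$. By (2), $\mathcal E_i\le CS$, which proves both assertions. □

## IV. Consequences for the Network

The earlier neurons need not be exact if the network is trained one unit at a time.

*Corollary:* Train neurons $1,\dots,m$ in turn on fresh inputs, with initial vectors and learning rates as in the theorem. Freeze neuron $i$ after $T_i$ steps. For every $\tau>0$, the $T_i$ can be chosen so that, with probability at least $1-\tau$, every $\mathbf w_i$ is within $\tau$ of $\pm\mathbf v_i$.

*Proof:* Suppose that the frozen vectors $\mathbf w_j$, $j<m$, are close to $\pm\mathbf v_j$. The largest eigenvalue $\mu$ of $\Sigma^{1/2}P\Sigma^{1/2}$ is then simple, close to $\lambda_m$, and equal to the norm of this matrix. Its unit eigenvector $\mathbf v$ is close to $\pm\mathbf v_m$.

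Conditionally on the frozen vectors, Section III applies with $\mu$ in place of $\lambda_m$ and $2L$ in place of $L$. Thus $\mathbf w_m$ tends to $\pm\sqrt\mu\,\Sigma^{-1/2}\mathbf v$. By induction, choose $T_1,\dots,T_{m-1}$ so that, with probability at least $1-\tau/2$, this limit and all the frozen vectors are within $\tau/2$ of their targets. Bounded convergence then supplies $T_m$. □

*Remarks:*

i) The schedules $\beta(t)=\beta_0(t+1)^{-\alpha}$ give convergence for $0<\alpha\le1$. For $\alpha<1$, every neuron has error $O(t^{-\alpha})$. The constants may depend on ratios of eigenvalues, but (2) shows that they do not depend on the scale of the data.

ii) The running eigenvalue estimate of [1, eq. (5)] satisfies the hypothesis on $\hat\lambda_i$ if it is delayed by one step and clipped to any fixed compact interval in $(0,\infty)$.

iii) The sign in $\mathcal E_i$ must be allowed to be random. Take $i=1$, $L=1$, and $\mathbf w_1(0)=\mathbf v_2/10$. Reflection in $\mathbf v_1^\perp$ preserves the law of the process, so $\mathbf v_1^TE\mathbf w_1(t)=0$ for all $t$. The theorem then gives $E\mathbf w_1(t)\to0$. Thus Propositions 3 and 4 of [1], which concern this unconditional mean, do not hold for every start, although the mean-square conclusion does.

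## V. Conclusion

The convergence theorem of [1], with its learning-rate conditions corrected, follows from one moment bound, one expansion of the update, and the recursion (12). The proof covers the setting analyzed in [1] and extends to inexact eigenvalues and inexact frozen predecessors. It does not cover simultaneous training of all neurons or the unclipped eigenvalue estimate. For those, [1] offers informal discussion and simulations, and no convergence claim is made here.

## Appendix

*Proof of Proposition 1:* First let $\beta(t)=\beta_0/(t+1)^2$, which violates only the second condition in (1). Take a small closed ball about $\mathbf w_i(0)\ne\pm\mathbf v_i$ that excludes $\pm\mathbf v_i$. While the vector is in the ball, Step 1 moves it an expected distance of at most $C\beta(t)$. For small $\beta_0$, no point of the ball triggers a reset. Markov's inequality then shows that the vector stays in the ball forever with positive probability.

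For the third condition, take $n=i=2$, $\Sigma=\operatorname{diag}(\Lambda,1)$ with $\Lambda\ge16$, and $\beta\le1/4$. Write $\mathbf w_2=(p_1,p_2)$, with $p_1(0)\ne0$. Step 1 reads
$$\tilde p_1=(1-\beta V^2)p_1,\qquad\tilde p_2=(1-\beta V^2)p_2+\beta Vz_2 .$$
Suppose that $s=\beta p_1^2\in[1/8,1/2]$, $|p_2|\le|p_1|$, and $\beta^+=\beta/\Lambda^2$. With $\gamma=z_1+p_2z_2/(p_1\sqrt\Lambda)$, we have $\beta V^2=s\Lambda\gamma^2$ and
$$\beta^+\tilde p_1^{\,2}=s(s\gamma^2-1/\Lambda)^2 .$$
The event $\{|z_2|\le1,\ 0.5\le s^{3/2}\gamma^2\le0.6\}$ has probability at least an absolute constant $\pi_0>0$. On it,
$$\beta^+\tilde p_1^{\,2}\in[1/8,1/2],\qquad|\tilde p_2/\tilde p_1-p_2/p_1|\le\beta .$$

At any time $t_0\ge1$, there is a probability $\pi_*>0$ that $s\in[1/8,1/2]$ and $|p_2|\le|p_1|/2$. This is because $p_1\ne0$ almost surely, so the pair $(V,z_2)$ in the preceding step has a positive conditional density on the plane.

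From time $t_0$, divide $\beta$ by $\Lambda^2$ at each of $k$ steps. These values of $\beta$ sum to less than $1/2$. On the successive events above, $|p_2|\le|p_1|$ therefore persists and no reset occurs. Hence
$$E\|\mathbf w_2(t_0+k)\|^2\ge\frac{\pi_*(\pi_0\Lambda^2)^k}{8\beta(t_0)} .$$
Fix $\Lambda$ with $\pi_0\Lambda^2>1$, so that the right side can be made arbitrarily large by the choice of $k$. Alternate such stretches with stretches on which $\beta$ decreases slowly and has sum at least one. The resulting schedule decreases to zero and has infinite sum, yet $\mathcal E_2(t)$ is unbounded. □

## References

[1] L.-H. Chen and S. Chang, "An adaptive learning algorithm for principal component analysis," *IEEE Trans. Neural Networks*, vol. 6, pp. 1255–1263, 1995.

[2] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, pp. 267–273, 1982.

[3] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

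[4] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Applicat.*, vol. 106, pp. 69–84, 1985.

[5] M. Duflo, *Random Iterative Models*. Berlin: Springer-Verlag, 1997.

[6] A. Balsubramani, S. Dasgupta, and Y. Freund, "The fast convergence of incremental PCA," in *Advances in Neural Information Processing Systems 26*, 2013; arXiv:1501.03796.

[7] C.-N. Chou and M. B. Wang, "ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA," in *Proc. Conf. Learning Theory*, 2020; arXiv:1911.02363.

[8] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[9] J. L. Wyatt, Jr. and I. M. Elfadel, "Time-domain solutions of Oja's equations," *Neural Computation*, vol. 7, pp. 915–922, 1995.
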